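# Joint estimation and identification in linear regressions with adaptive learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain and the structural coefficients of a regression with decreasing-gain learning are recovered without data on expectations. For a gain parameter $\theta_0>1/2$ and any nonzero stable feedback, joint least squares is consistent, asymptotically normal at rate $\sqrt{\log n}$ and, under Gaussian errors, efficient. When small gains are admitted too and initial beliefs are unknown, a consistent estimator exists if and only if the i.i.d. errors are not Gaussian. With Gaussian errors, the gains $\theta_0$ and $1-\theta_0$ cannot be told apart, and some learning economies cannot be told from rational expectations.

## 1 Introduction

Let outcomes follow the self-referential regression

$$y_t=x_t^\top(\delta_0+\beta_0a_{t-1})+\varepsilon_t,\qquad t>t_0,\tag{1}$$

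where $x_t\in\mathbb R^d$ is exogenous and agents revise their beliefs $a_t$ by

$$a_t=a_{t-1}+\frac{\theta_0}{t}R_t^{-1}x_t(y_t-x_t^\top a_{t-1}),\qquad R_t=R_{t-1}+\frac{\theta_0}{t}(x_tx_t^\top-R_{t-1}).\tag{2}$$

This is the cobweb model of Bray and Savin (1986) with a free gain parameter $\theta_0>0$. Its rational expectations equilibrium is $y_t=x_t^\top\alpha_0+\varepsilon_t$ with $\alpha_0:=\delta_0/(1-\beta_0)$. The equilibrium is E-stable when $\beta_0<1$ (Evans and Honkapohja, 2001), and the speed of learning is governed by

$$c_0:=\theta_0(1-\beta_0).$$

The econometrician observes only $(y_t,x_t)$ and wants to know $\gamma_0:=(\delta_0,\beta_0,\theta_0)$.

Christopeit and Massmann (2018, 2019) and Mayer (2022a) study least squares when the gain is known. Mayer (2022b) estimates the gain from survey expectations, and Mayer and Massmann (2023) do so in cohort panels. Without such data, Chevillon, Massmann and Mavroeidis (2010) document weak identification, and Berardi and Galimberti (2017) document sensitivity to initial beliefs.

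The closest result is in Mayer (2022b, Section 2.3), for $x_t=1$, $\theta_0>1$ and $c_0>1/2$. There a normal limit is obtained for an estimator of $(\beta_0,\theta_0)$ that uses a preliminary estimate of $\alpha_0$. The joint least-squares estimator is shown to violate the standard sufficient conditions, and its consistency is left open, as is the case of stochastic regressors.

This paper answers both questions and determines what any estimator can recover from outcomes.

- For $\theta_0>1/2$, joint least squares is asymptotically normal for every nonzero $\beta_0<1$, including the long-memory range $c_0\le1/2$. Under Gaussian errors it is efficient.
- For $\theta_0<1/2$, it converges to a *mirror economy* with gain $1-\theta_0$ and the same $(\alpha_0,c_0)$, provided that economy has nonzero feedback. Under Gaussian errors, no procedure separates the two economies.
- Every non-Gaussian error law with four moments removes this ambiguity, and a single estimator works for all such laws.

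The last two findings have classical relatives: non-canonical representations of Gaussian processes (Hida, 1960) and the identification of non-minimum-phase linear processes through non-Gaussianity (Lii and Rosenblatt, 1982). Here the process is nonstationary and the effect of learning vanishes over time. The proofs, given in the appendix, rest on an entropy computation and on Stein's (1972) characterization of the normal law.

## 2 Asymptotic Analysis

### 2.1 Joint Least-Squares Estimation

Fix $1<\bar\theta\le t_0$ and $\Theta=[\underline\theta,\bar\theta]$ with $1/2<\underline\theta<\bar\theta$. Unmarked sums run over $t_0<t\le n$. Let $a_t(\theta)$ and $R_t(\theta)$ solve (2) with gain $\theta$, from arbitrary starting values with $R_{t_0}(\theta)$ positive definite. Define

$$\hat\gamma_n:=\arg\min_{(\delta,\beta,\theta)\in\mathbb R^{d+1}\times\Theta}Q_n(\delta,\beta,\theta),\qquad Q_n:=\sum\big(y_t-x_t^\top\delta-\beta x_t^\top a_{t-1}(\theta)\big)^2,$$

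and $\hat c_n:=\hat\theta_n(1-\hat\beta_n)$. For fixed $\theta$ this is a linear regression. Denote its coefficients by $\hat\delta_n(\theta),\hat\beta_n(\theta)$, its residuals by $\hat\varepsilon_t(\theta)$, and their sum of squares by $\bar Q_n(\theta)$.

**Assumption A.** $0<\theta_0<\bar\theta$ and $\beta_0<1$.

**Assumption B.** $\{\varepsilon_t,\mathcal F_t\}$ is a martingale difference sequence with $E[\varepsilon_t^2\mid\mathcal F_{t-1}]=\sigma^2>0$ and $E[\varepsilon_t^4\mid\mathcal F_{t-1}]\le C$. All regressors and starting values are $\mathcal F_{t_0}$-measurable, and $R_{t_0}$ is positive definite.

**Assumption C.** There are a positive definite $\Sigma$ and $\rho\in(0,1/2)$, with $\rho+c_0>1/2$, such that almost surely

$$\sum_{t_0<s\le t}(x_sx_s^\top-\Sigma)=O(t^{1-\rho}),\qquad R_t-\Sigma=O(t^{-\rho}).$$

**Remark 2.1.** In the model of Mayer (2022b), $x_t=R_t=1$, so Assumption C holds at every parameter value. In general, the second bound follows from the first when $\theta_0>\rho$, by Lemma C.1. For i.i.d. regressors with four moments, Assumption C therefore holds whenever $\theta_0+c_0>1/2$, and in particular whenever $\theta_0\ge1/2$.

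The proofs are unchanged if the starting values depend smoothly on $\theta$, or if finitely many initial terms are added to $Q_n$. Recursions started at $t=1$ are thus covered.

Define $\gamma_+:=(\delta_+,\beta_+,\theta_+)$ by

$$\theta_+:=\max(\theta_0,1-\theta_0),\qquad \beta_+:=1-c_0/\theta_+,\qquad\delta_+:=(1-\beta_+)\alpha_0.$$

Thus $\gamma_+=\gamma_0$ when $\theta_0\ge1/2$, and otherwise $\gamma_+$ is the mirror economy.

For intuition, on the clock $\log t$ the model resembles a continuous-time filter with transfer function $(s+\theta_0-\frac12)/(s+c_0-\frac12)$, observed for a time $\log n$. The filter is stable if $c_0>1/2$ and invertible if $\theta_0>1/2$. Its spectrum depends on the zero only through $|\theta_0-1/2|$.

#### 2.1.1 Consistency and Limiting Normality

**Proposition 1.** *Let Assumptions A–C hold, with $\beta_0\beta_+\ne0$ and $\theta_+>\underline\theta$. Put $p_+:=\theta_+-1/2$ and $q_+:=\max(c_0-1/2,0)$. Then $\hat\gamma_n\overset p\to\gamma_+$ and*

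$$\sqrt{d\log n}\begin{pmatrix}\hat\theta_n-\theta_+\\ \hat c_n-c_0\end{pmatrix}\overset d\to\mathsf N(0,V),\qquad V:=\frac{2(p_++q_+)}{(p_+-q_+)^2}\begin{bmatrix}p_+(p_++q_+)&2p_+q_+\\2p_+q_+&q_+(p_++q_+)\end{bmatrix}.$$

*Consequently,*

$$\sqrt{d\log n}\begin{pmatrix}\hat\beta_n-\beta_+\\ \hat\theta_n-\theta_+\end{pmatrix}\overset d\to\mathsf N(0,JVJ^\top),\qquad J:=\begin{bmatrix}c_0/\theta_+^2&-1/\theta_+\\1&0\end{bmatrix}.$$

*Moreover, $\hat\delta_n=(1-\hat\beta_n)\alpha_0+O_p(n^{-1/2})$. The error $\hat c_n-c_0$ is $O_p(1/\log n)$ if $c_0=1/2$, and $O_p(n^{c_0-1/2})$ if $c_0<1/2$.*

**Remark 2.2.** By consistency, the result also holds when $(\delta,\beta)$ is confined to a compact set with $(\delta_+,\beta_+)$ in its interior. This settles the question raised in Mayer (2022b). Under the assumptions made there, $V_{11}$ equals the variance found for the plug-in estimator.

Since $V$ is continuous across $c_0=1/2$, plug-in confidence intervals for $\beta_+$ and $\theta_+$ are pointwise valid without knowing the regime.

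#### 2.1.2 Efficiency

Consider the local alternatives $(\theta,c)=(\theta_0,c_0)+\tau/\sqrt{d\log n}$, with $\alpha_0$, $\sigma$ and the agents' starting values fixed and known. Let $\tau$ range over $\mathbb R^2$ if $c_0>1/2$, and over $\mathbb R\times\{0\}$ otherwise. Write $\psi_{n,\tau}$ for the corresponding value of $(\beta,\theta)$.

**Proposition 2.** *Let the conditions of Proposition 1 hold with $\theta_0>1/2$. Let the errors be i.i.d. Gaussian and independent of $\mathcal F_{t_0}$. For every estimator $\psi_n^*$ and every bounded, continuous, bowl-shaped loss $\Lambda$,*

$$\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in I}E_\tau\Lambda\big(\sqrt{d\log n}\,(\psi_n^*-\psi_{n,\tau})\big)\ge E\Lambda\big(\mathsf N(0,JVJ^\top)\big).$$

*Equality holds for $(\hat\beta_n,\hat\theta_n)$.*

**Remark 2.3.** If $c_0<1/2$ and the gain is known, $\beta_0$ is estimated at the polynomial rate $n^{1/2-c_0}$ by Lemma C.4(c). Not knowing the gain lowers the best attainable rate to $\sqrt{\log n}$.

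For $\theta_0=1$ and $1/2\le\beta_0<1$, the efficient asymptotic standard deviation of the gain is $(d\log n)^{-1/2}$. Halving it requires raising the sample size to the fourth power.

#### 2.1.3 Testing for Feedback

When $\beta_0=0$, outcomes do not depend on the gain, so testing this hypothesis is a problem of the type studied by Davies (1977). Let $Q_n^0$ be the residual sum of squares from regressing $y_t$ on $x_t$, and put $\mathrm{LR}_n:=n\{Q_n^0-\bar Q_n(\hat\theta_n)\}/\bar Q_n(\hat\theta_n)$. Let $\mathbb G$ be the centred Gaussian process with covariance $1/(\theta+\vartheta-1)$.

**Proposition 3.** *Let Assumptions A–C hold. If $\beta_0=0$, then $\mathrm{LR}_n\overset d\to\sup_{\theta\in\Theta}(2\theta-1)\mathbb G(\theta)^2$. If $\beta_0\beta_+\ne0$, then $\mathrm{LR}_n\overset p\to\infty$.*

### 2.2 Identification

#### 2.2.1 Gaussian Errors

Given the regressors, $R_{t_0}$ and the error law, let $P_{\gamma,\mathfrak a}$ be the law of the whole history $\{y_t\}_{t>t_0}$ when $a_{t_0}=\mathfrak a$.

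**Proposition 4.** *Let Assumptions A–C hold with $\theta_0<1/2$ and $\beta_0\neq0$. Let the errors be i.i.d. Gaussian and independent of $\mathcal F_{t_0}$. For every probability measure $\pi$ with a positive density on $\mathbb R^d$ and every $\mathfrak a_+\in\mathbb R^d$, the measures*

$$\int P_{\gamma_0,\mathfrak a}\,\pi(d\mathfrak a)\qquad\text{and}\qquad P_{\gamma_+,\mathfrak a_+}$$

*are mutually absolutely continuous.*

**Remark 2.4.** Even the sign of the feedback can be lost: $(\beta_0,\theta_0)=(-1,1/4)$ has the mirror $(1/3,3/4)$.

If $\beta_0=2-1/\theta_0$, then $\beta_+=0$, and the mirror is the rational expectations equilibrium itself. For example, with $(\beta_0,\theta_0)=(-1,1/3)$ and unknown initial beliefs, no test consistently detects that agents are learning.

#### 2.2.2 General Errors

The following construction needs no lower bound on the gain. Put

$$\theta_n^\sharp:=\sup\{\theta\in(1/2,\bar\theta]:\bar Q_n'(\theta)\le0\},\qquad c_n^\sharp:=\tfrac12+\Psi\big(\hat\beta_n(1),\theta_n^\sharp-\tfrac12\big),$$

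where $\sup\emptyset:=1/2$ and

$$\Psi(k,p):=\begin{cases}1/2-k,&k\ge1/2,\\ -k/2+\sqrt{k^2/4+p^2(1-2k)},&k<1/2.\end{cases}$$

These estimate $\theta_+$ and $c_0$. It remains to decide on which side of $1/2$ the gain lies.

The idea is to find a function $g$ with $Eg'(\varepsilon_t)=0$ and $E\varepsilon_tg(\varepsilon_t)\ne0$. Applied to a slightly wrong residual, such a $g$ ignores the mistake to first order, and so provides an instrument for the true shock. Stein's identity rules this out precisely for Gaussian errors.

Let $h_1,h_2,\dots$ enumerate the functions $\sin(\omega\,\cdot)/(1+\omega)$ and $\cos(\omega\,\cdot)/(1+\omega)$ for rational $\omega>0$. With $\hat\varepsilon_t=\hat\varepsilon_t(\theta)$ and bars denoting sample means, put

$$\hat g_{j,t}:=h_j(\hat\varepsilon_t)-\overline{h_j(\hat\varepsilon)}-\hat\varepsilon_t\,\overline{h_j'(\hat\varepsilon)},\qquad\hat\kappa_j:=\overline{\hat\varepsilon\,\hat g_j},\qquad\hat\Sigma:=\overline{xx^\top}.$$

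Let $\hat\jmath$ maximize $2^{-j}|\hat\kappa_j|$, and define

$$H_n(\theta):=\frac1{d\,\hat\kappa_{\hat\jmath}\log n}\sum_t\frac1{t^2}\Big(\sum_{s\le t}x_s\hat g_{\hat\jmath,s}\Big)^\top\hat\Sigma^{-1}\Big(\sum_{s\le t}x_s\hat\varepsilon_s\Big).$$

The final estimator $\tilde\gamma_n$ has two branches.

1. If $|\hat\beta_n(1)|>(\log n)^{-1/4}$, set $\tilde c_n:=c_n^\sharp$. Set $\tilde\theta_n:=\theta_n^\sharp$ if $\theta_n^\sharp H_n(\theta_n^\sharp)\ge1/2$, and $\tilde\theta_n:=1-\theta_n^\sharp$ otherwise.
2. If not, set $\tilde\theta_n:=H_n(1)/(1+H_n(1))$ and $\tilde c_n:=1-\tilde\theta_n$.

In both branches, $\tilde\beta_n:=1-\tilde c_n/\tilde\theta_n$ and $\tilde\delta_n:=(1-\tilde\beta_n)\tilde\alpha_n$, where $\tilde\alpha_n$ is the coefficient from regressing $y_t$ on $x_t$. Undefined expressions may be given any value.

Fix $R_{t_0}$ and a regressor process that satisfies the first bound of Assumption C for some $\rho>0$. Let $\Gamma$ consist of all $\gamma_0$ with $\beta_0\ne0$ that satisfy Assumptions A and C. For $x_t=R_t=1$, this is the entire E-stable region with nonzero feedback and $0<\theta_0<\bar\theta$. Call an estimator *consistent on $\Gamma$* if it converges in probability to $\gamma_0$ for every $\gamma_0\in\Gamma$ and every initial belief $a_{t_0}\in\mathbb R^d$.

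**Proposition 5 (main result).** *Let Assumption B hold.*

*(a) If $\gamma_0\in\Gamma$ and $\beta_+\ne0$, then $(\tilde\alpha_n,c_n^\sharp,\theta_n^\sharp)\overset p\to(\alpha_0,c_0,\theta_+)$.*

*(b) Let the errors be i.i.d. and independent of $\mathcal F_{t_0}$. An estimator that is consistent on $\Gamma$ exists if and only if the errors are not Gaussian. In that case, $\tilde\gamma_n$ is such an estimator.*

**Remark 2.5.** Propositions 4 and 5(a) together describe the Gaussian case. If $\beta_+\neq0$, the reflection is the only ambiguity. If $\beta_+=0$, the economy is equivalent to rational expectations.

## 3 Conclusion

Outcomes alone determine the equilibrium and, apart from economies that look like rational expectations, the speed of learning and the distance of the gain from $1/2$. They determine the gain itself throughout $\Gamma$ exactly when the shocks are non-Gaussian. For $\theta_0>1/2$ and Gaussian shocks, joint least squares is efficient, so its logarithmic rate reflects the information in the data.

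Three cases are not treated here: the limit law at $\theta_0=1/2$, lagged dependent regressors, and general stochastic regressors when $\theta_0+c_0\le1/2$.

## A Preliminaries

**Normalization.** Condition on $\mathcal F_{t_0}$, so that the regressors and the matrices $R_t$ are deterministic. Unconditional limits follow by dominated convergence. The substitutions

$$x_t\to\Sigma^{-1/2}x_t,\quad R_t\to\Sigma^{-1/2}R_t\Sigma^{-1/2},\quad y_t\to\frac{y_t-x_t^\top\alpha_0}\sigma,\quad a_t\to\frac{\Sigma^{1/2}(a_t-\alpha_0)}\sigma$$

preserve the form of (1)–(2) and send $\delta$ to $\Sigma^{1/2}\{\delta-(1-\beta)\alpha_0\}/\sigma$. Hence assume $\Sigma=I$, $\sigma=1$ and $\alpha_0=\delta_0=0$. Write

$$T:=\log n,\qquad \xi_t:=x_t\varepsilon_t,\qquad S_t:=\sum_{t_0<s\le t}(x_sx_s^\top-I),$$

$$p:=\theta-\tfrac12,\qquad p_0:=\theta_0-\tfrac12,\qquad q_0:=c_0-\tfrac12.$$

**Routine bounds.** Assumption C gives $|x_t|^2=O(t^{1-\rho})$ and $\sum_{s\le t}|x_s|^2=O(t)$. By dyadic blocking, a factor $|x_s|$ or $|x_s|^2$ can thus be dropped when bounding a sum of powers and logarithms of $s$.

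For martingale differences $m_s$ and $r\in\{2,4\}$, the Burkholder and Minkowski inequalities give $\|\sum m_s\|_r^2\le C\sum\|m_s\|_r^2$.

**Orders.** Write $f_t=\mathcal O_r(b_t)$ if $f_t$ and each of its parameter derivatives have $L^r$ norm $O(b_t)$, uniformly on the compact parameter set in question. Write $\mathcal O_P(b_t)$ if each has supremum $O_p(b_t)$. The first property implies the second, by the fundamental theorem of calculus and Minkowski's inequality.

Write $f\simeq g$ if $f_t-g_t=\mathcal O_4(t^{-1/2-\eta})$ for some $\eta>0$. For adapted sequences, define

$$\langle f,g\rangle:=\sum f_{t-1}^\top x_tx_t^\top g_{t-1},\qquad N(f):=\sum f_{t-1}^\top\xi_t.$$

If $f\simeq0$ and $g_t=\mathcal O_4(t^{-1/2}\log t)$, then $\langle f,g\rangle$ and $N(f)$ are $\mathcal O_2(1)$.

**Filters.** Let $L$ be the lag operator, and put

$$\Phi_{t,s}(\theta):=\prod_{s<i\le t}\Big(1-\frac\theta i\Big),\qquad(F_\theta v)_t:=\sum_{t_0<s\le t}\Phi_{t,s}(\theta)\frac{v_s}s.$$

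Thus $F_\theta v$ solves $f_t=(1-\theta/t)f_{t-1}+v_t/t$ with $f_{t_0}=0$. Set $u(\theta):=F_\theta\xi$ and $N_n(\theta):=N(u(\theta))$. Subtracting the recursions for two gains gives

$$F_\theta Lu(\vartheta)=\frac{u(\vartheta)-u(\theta)}{\theta-\vartheta}=-\int_0^1\dot u\big(\vartheta+s(\theta-\vartheta)\big)\,ds,\tag{A.1}$$

where a dot denotes differentiation in the gain. The integral also covers $\theta=\vartheta$. Define

$$w(\theta):=(1-c_0/\theta)a(\theta)-\beta_0a,\qquad z(\theta):=u(\theta)+(p_0-q_0)F_\theta Lu(c_0).$$

Note that $p_0-q_0=\theta_0\beta_0$. By (A.1),

$$(p-q_0)z(\theta)=(p-p_0)u(\theta)+(p_0-q_0)u(c_0).\tag{A.2}$$

## B Proof of Main Results

### B.1 Proof of Proposition 1

When $q_0>0$, the condition $\beta_+\ne0$ means $p_0^2\ne q_0^2$. In every regime, the function $\ell$ of Lemma C.4(a) is therefore strictly increasing in $p+p_0^2/p$, and its unique minimizer is $p=|p_0|=p_+$. Hence $\hat\theta_n\overset p\to\theta_+$.

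Since $k(\theta_+)=\theta_+-c_0$, the same lemma gives $\hat c_n\overset p\to c_0$ and the claim about $\hat\delta_n$. Differentiating (C.2) gives

$$W_n'(\theta_+)=-2N_n(\theta_+)+O_p(1),\qquad W_n''(\theta)=dT\,p_0^2/p^3+\mathcal O_P(T^{1/2}).\tag{B.1}$$

*Case $c_0\le1/2$.* By Lemma C.4(c), (B.1) and a mean-value expansion of $\bar Q_n'(\hat\theta_n)=0$,

$$\sqrt{dT}(\hat\theta_n-\theta_+)=2p_+(dT)^{-1/2}N_n(\theta_+)+o_p(1).\tag{B.2}$$

By Lemma C.3, the limit is $\mathsf N(0,2p_+)$. Lemma C.4(c) also gives the rates for $\hat c_n$. This agrees with $V=\operatorname{diag}(2p_+,0)$ at $q_+=0$.

*Case $c_0>1/2$.* Use the criterion $Q_n^*(\theta,c)$ of Lemma C.4(b). Up to a constant, $Q_n^*(\theta,c_0)=W_n(\theta)+\mathcal O_P(1)$. At $(\theta_+,c_0)$, therefore,

$$\tfrac12\partial_\theta Q_n^*=-N_n(\theta_+)+O_p(1),$$

$$\tfrac12\partial_cQ_n^*=N(z(\theta_+))-(p_+-p_0)\langle u(\theta_+),z(\theta_+)\rangle+O_p(1).$$

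The second expression equals $N_n(c_0)+O_p(1)$. If $p_0=p_+$, this holds because $z(\theta_+)=u(c_0)$. If $p_0=-p_+$, then (A.2) and (C.1) give

$$(p_+-q_0)N(z(\theta_+))=2p_+N_n(\theta_+)-(p_++q_0)N_n(c_0),$$

$$(p_+-q_0)\langle u(\theta_+),z(\theta_+)\rangle=N_n(\theta_+)-N_n(c_0)+O_p(1).$$

Subtracting $2p_+$ times the second line from the first proves the claim.

The limit criterion in (C.4) depends on $p_0$ only through $p_0^2$, so its Hessian may be computed with $p_0=p_+$. In that case, $e$ in (C.3) vanishes at $(\theta_+,c_0)$ and has gradient $(-u(\theta_+),u(c_0))$. By (C.1), half the limiting Hessian is

$$\mathcal I:=\begin{bmatrix}1/(2p_+)&-1/(p_++q_0)\\-1/(p_++q_0)&1/(2q_0)\end{bmatrix}=V^{-1}.$$

Expanding the first-order conditions yields

$$\sqrt{dT}\begin{pmatrix}\hat\theta_n-\theta_+\\\hat c_n-c_0\end{pmatrix}=\mathcal I^{-1}Z_n+o_p(1),\qquad Z_n:=\frac1{\sqrt{dT}}\begin{pmatrix}N_n(\theta_+)\\-N_n(c_0)\end{pmatrix}\overset d\to\mathsf N(0,\mathcal I).\tag{B.3}$$

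In both cases, the delta method gives the law of $(\hat\beta_n,\hat\theta_n)$. ∎

### B.2 Proof of Proposition 2

To compute the likelihood, start $a(\theta)$ and $R(\theta)$ at the true values, so that $w(\theta_0)=0$. The log-likelihood ratio is $N(\Delta)-\langle\Delta,\Delta\rangle/2$, where

$$\Delta:=w(\theta)-(c-c_0)a(\theta)/\theta.$$

Lemma C.2 gives $\dot w(\theta_0)\simeq u(\theta_0)$ and, if $c_0>1/2$, $a/\theta_0\simeq u(c_0)$. A Taylor expansion shows that

$$\Delta_t=(dT)^{-1/2}\{\tau_1u_t(\theta_0)-\tau_2u_t(c_0)+r_t\}+\mathcal O_4(T^{-1}t^{-1/2}),\qquad r\simeq0.$$

For $c_0>1/2$, Lemma C.3 turns the log-likelihood ratio into $\tau^\top Z_n-\tau^\top\mathcal I\tau/2+o_p(1)$. For $c_0\le1/2$, where $\tau_2=0$, it becomes

$$\tau_1(dT)^{-1/2}N_n(\theta_0)-\tau_1^2/(4p_+)+o_p(1).$$

Both experiments are locally asymptotically normal. The inequality is then the Hájek–Le Cam minimax bound (van der Vaart and Wellner, 1996, Theorem 3.11.5).

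By (B.2), (B.3) and Le Cam's third lemma, the recentred least-squares estimator has the same limit law under every $\tau$. This gives equality. ∎

### B.3 Proof of Proposition 3

If $\beta_0=0$, then $y_t=\varepsilon_t$, and Lemma C.2(b) gives $a(\theta)\simeq\theta u(\theta)$. Partialling out $x_t$ as in Section D.4 yields

$$Q_n^0-\bar Q_n(\theta)=\frac{\{N_n(\theta)+\mathcal O_P(1)\}^2}{\langle u(\theta),u(\theta)\rangle+\mathcal O_P(1)}.$$

Since $\bar Q_n(\hat\theta_n)/n\overset p\to1$, Lemma C.3 gives the limit.

If $\beta_0\beta_+\ne0$, Section D.4 shows that $\bar Q_n(\theta)=\sum\varepsilon_t^2+\mathcal O_P(T)$. In the notation used there, $Q_n^0-\bar Q_n(\theta)$ equals $B_n^2/A_n$ when $c_0>1/2$. It is at least $\lambda_{\min}(M_n)\nu_n^2\hat\beta_n(\theta)^2$ when $c_0\le1/2$. Both quantities diverge in probability. ∎

### B.4 Proof of Proposition 4

Mixtures over equivalent measures $\pi$ have the same null sets, so take $\pi=\mathsf N(0,I)$. Denote the mixture by $\bar P$ and put $P_+:=P_{\gamma_+,\mathfrak a_+}$.

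Let $f_{\mathfrak a}$, $\bar f$ and $f_+$ be the densities of the observations up to date $n$ under $P_{\gamma_0,\mathfrak a}$, $\bar P$ and $P_+$. Draw $\mathfrak a$ from $\pi$ and the data from $P_{\gamma_0,\mathfrak a}$. Then

$$E\log(\bar f/f_+)=E\log(f_{\mathfrak a}/f_+)-E\log(f_{\mathfrak a}/\bar f).\tag{B.4}$$

*The first term.* Choose $\underline\theta<\theta_+$ and start the econometrician's recursion at $(\mathfrak a_+,R_{t_0})$. The residual of the mirror economy is then $\varepsilon_t-x_t^\top w_{t-1}(\theta_+)$. Since $\theta_+-\theta_0=2\theta_+-1=1-2\theta_0$, Lemma C.2(c) and (C.1) give

$$E\log(f_{\mathfrak a}/f_+)=\tfrac12E\langle w(\theta_+),w(\theta_+)\rangle=\tfrac d2(1-2\theta_0)T+O(1).$$

*The second term.* This is the mutual information between $\mathfrak a$ and the data. By (D.2) applied to the true recursion, $a_t$ equals $\Phi_{t,t_0}(\theta_0)R_t^{-1}R_{t_0}\mathfrak a$ plus a function of the observations alone.

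The posterior of $\mathfrak a$ is therefore Gaussian, with the deterministic precision $I+\mathcal J_n$, where

$$\mathcal J_n:=\beta_0^2\sum\Phi_{t-1,t_0}(\theta_0)^2\,R_{t_0}R_{t-1}^{-1}x_tx_t^\top R_{t-1}^{-1}R_{t_0}.$$

The sequence $t^{\theta_0}\Phi_{t,t_0}(\theta_0)$ has a positive limit. By Assumption C, $n^{2\theta_0-1}\mathcal J_n$ thus converges to a positive multiple of $R_{t_0}^2$. Hence

$$E\log(f_{\mathfrak a}/\bar f)=\tfrac12\log\det(I+\mathcal J_n)=\tfrac d2(1-2\theta_0)T+O(1).$$

*Conclusion.* The two divergent terms cancel, and (B.4) is bounded. The $P_+$-martingale $\bar f/f_+$ is thus bounded in $L\log L$, hence uniformly integrable, and $\bar P\ll P_+$.

Both measures are Gaussian. By the Feldman–Hájek theorem, two Gaussian measures on sequence space are either equivalent or singular (Bogachev, 1998, Theorem 2.7.2). They are therefore equivalent. ∎

### B.5 Proof of Proposition 5

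*Part (a).* Lemma C.2(a) gives $\|a_t\|_4\to0$, so $\tilde\alpha_n$ is consistent throughout $\Gamma$.

For every $\underline\theta>1/2$, Lemma C.4(a) gives $\bar Q_n'/(dT)\overset p\to\ell'$ uniformly on $\Theta$. Moreover, $\ell'(\theta)$ has the sign of $\theta-\theta_+$, including when $\theta_+=1/2$. Thus $\theta_n^\sharp\overset p\to\theta_+$.

Next, $\hat\beta_n(1)\overset p\to k(1)$. If $q_0\le0$, then $k(1)=1/2-q_0\ge1/2$. If $q_0>0$, then $k(1)<1/2$ and

$$q_0^2+k(1)q_0-p_0^2\{1-2k(1)\}=0.$$

The product of the two roots is nonpositive, so $q_0$ is the larger one. In both cases $q_0=\Psi(k(1),|p_0|)$. Since $\Psi$ is continuous, $c_n^\sharp\overset p\to c_0$.

*Part (b), non-Gaussian errors.* Suppose first that $\beta_+\ne0$. Then $k(1)\ne0$, and the first branch is used with probability tending to one. If $\theta_0=1/2$, both candidates for $\tilde\theta_n$ are consistent. Otherwise choose $\underline\theta<\theta_+$. Lemma C.5 gives $\theta_n^\sharp H_n(\theta_n^\sharp)\overset p\to\theta_0$, so the correct candidate is chosen.

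Suppose next that $\beta_+=0$. As $\beta_0\ne0$, it follows that $\theta_0<1/2$ and $c_0=1-\theta_0$. Then $k\equiv0$ and $\hat\beta_n(1)=O_p(T^{-1/2})$, so the second branch is used. Lemma C.5 gives $H_n(1)\overset p\to\theta_0/(1-\theta_0)$, which proves consistency.

*Part (b), Gaussian errors.* By Remark 2.1 with $\rho$ small, $\Gamma$ contains the first mirror pair of Remark 2.4. Suppose a gain estimator is consistent under $P_{\gamma_+,\mathfrak a_+}$. Along a subsequence, it converges to $\theta_+$ almost surely.

By Proposition 4, the same holds under $P_{\gamma_0,\mathfrak a}$ for Lebesgue-almost every $\mathfrak a$. For those $\mathfrak a$, the estimator is inconsistent. Fubini's theorem extends the argument to the joint law with random regressors. ∎

## C Auxiliary Results

Assumptions A–C are in force, and $\underline\theta>1/2$ is arbitrary. Lemmas C.1–C.3 also hold when $a_{t_0}$ is left random with a finite fourth moment, as in Section B.4. Let $b_t$ equal $t^{-1/2}$, $(\log t/t)^{1/2}$ or $t^{-c_0}$, according as $c_0>1/2$, $c_0=1/2$ or $c_0<1/2$.

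**Lemma C.1.**

*(a) Suppose $\|\sum_{s\le t}v_s\|_4=O(t^\lambda)$. Then $F_\theta v=\mathcal O_4(t^{\lambda-1})$ on compact sets of positive $\theta>1-\lambda$. For fixed $\theta<1-\lambda$, its $L^4$ norm is $O(t^{-\theta})$. At equality, a factor $\log t$ is added.*

*(b) $u(\theta)=\mathcal O_4(t^{-1/2})$ on compact subsets of $(1/2,\infty)$, and $\|u_t(c_0)\|_4=O(b_t)$.*

*(c) Let $f_t-f_{t-1}=(G_t\xi_t+r_t)/t$, with $G_t$ bounded and deterministic. Suppose $\|f_t\|_4=O(t^{-\mu})$ and $\|r_t\|_4\le C(1+|x_t|^2)t^{-\mu}$ for some $\mu\le1/2$. Then*

$$\Big\|\sum_{s\le t}(x_sx_s^\top-I)f_{s-1}\Big\|_4=O(t^{1-\rho-\mu}).$$

**Lemma C.2.**

*(a) $\|a_t\|_4=O(b_t)$. If $c_0>1/2$, then $a\simeq\theta_0u(c_0)$. Otherwise $\|a_t-\theta_0u_t(c_0)\|_4=O(t^{-c_0})$.*

*(b) On $\Theta$, $a(\theta)\simeq\theta F_\theta(\xi+\beta_0La)$.*

*(c) On $\Theta$, $w(\theta)\simeq(\theta-\theta_0)u(\theta)$.*

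Part (c) is what permits a common treatment of all regimes. Along the curve $\theta(1-\beta)=c_0$, the slowly decaying part of beliefs cancels.

**Lemma C.3.** *For $\theta,\vartheta$ in a compact subinterval of $(1/2,\infty)$,*

$$(\theta+\vartheta-1)\langle u(\theta),u(\vartheta)\rangle=dT+N_n(\theta)+N_n(\vartheta)+\mathcal O_2(1).\tag{C.1}$$

*There, $N_n=\mathcal O_2(T^{1/2})$, and $(dT)^{-1/2}N_n$ converges weakly to $\mathbb G$ in the uniform norm. In particular,*

$$\begin{aligned}W_n(\theta)&:=(p-p_0)^2\langle u(\theta),u(\theta)\rangle-2(p-p_0)N_n(\theta)\\&=dT\frac{(p-p_0)^2}{2p}-\frac{p^2-p_0^2}pN_n(\theta)+\mathcal O_2(1).\end{aligned}\tag{C.2}$$

*Further, $\langle u(\theta),u(\frac12)\rangle=\mathcal O_2(T)$ and $T^{-2}\langle u(\frac12),u(\frac12)\rangle\overset d\to\int_0^1|\mathbb B(r)|^2dr$, where $\mathbb B$ is a standard Brownian motion in $\mathbb R^d$.*

**Lemma C.4.** *Let $\beta_0\ne0$, and let $K_n$ denote terms free of $(\theta,c)$.*

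*(a) On $\Theta$,*

$$\bar Q_n(\theta)=K_n+dT\ell(\theta)+\mathcal O_P(T^{1/2}),\quad\theta\hat\beta_n(\theta)=k(\theta)+\mathcal O_P(T^{-1/2}),\quad\hat\delta_n(\theta)=\mathcal O_P(n^{-1/2}).$$

*For $q_0\le0$, $\ell(\theta)=(p+p_0^2/p)/2$ and $k(\theta)=p-q_0$. For $q_0>0$,*

$$\ell(\theta)=-\frac{(p_0^2-q_0^2)^2}{2q_0\{q_0(p+p_0^2/p)+p_0^2+q_0^2\}},\qquad k(\theta)=\frac{p(p_0^2-q_0^2)}{pq_0+p_0^2}.$$

*(b) Let $q_0>0$. Put $Q_n^*(\theta,c):=\min_\delta Q_n(\delta,1-c/\theta,\theta)$ and $e:=(c-c_0)z(\theta)-(\theta-\theta_0)u(\theta)$. For $\theta\in\Theta$ and bounded $c$,*

$$Q_n^*=K_n+\langle e,e\rangle+2N(e)+\mathcal O_P(1),\tag{C.3}$$

$$Q_n^*=K_n+dT\{(\theta-c)^2A(\theta)-2(\theta-c)B(\theta)\}+\mathcal O_P(T^{1/2}),\tag{C.4}$$

*where*

$$A(\theta):=\frac{pq_0+p_0^2}{2pq_0(p+q_0)},\qquad B(\theta):=\frac{p_0^2-q_0^2}{2q_0(p+q_0)}.$$

*(c) Let $q_0\le0$. Put $\nu_n:=T$ if $q_0=0$, and $\nu_n:=n^{-q_0}$ otherwise. Then*

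$$\bar Q_n(\theta)=K_n+W_n(\theta)+\mathcal O_P(1),\qquad\hat\beta_n(\theta)=1-c_0/\theta+\mathcal O_P(1/\nu_n).$$

**Lemma C.5.** *Let $\beta_0\ne0$ and $\theta_+>\underline\theta$. Let the errors be i.i.d., non-Gaussian and independent of $\mathcal F_{t_0}$. Suppose either that $\check\theta_n\overset p\to\theta_+$, or that $\beta_+=0$ and $\check\theta_n\in\Theta$. Then $H_n(\check\theta_n)\overset p\to\theta_0/\theta_+$.*

## D Proof of Auxiliary Results

### D.1 Proof of Lemma C.1

Use the product rule and the bound $|1-\theta/i|\le e^{-\theta/i}$ for $i\ge\theta$. On bounded sets of positive $\theta$, they give

$$|\partial_\theta^j\Phi_{t,s}(\theta)|\le C_j(s/t)^\theta\{1+\log(t/s)\}^j.$$

Together with Burkholder's inequality, this proves (b).

With $\bar v_t:=\sum_{s\le t}v_s$, summation by parts gives

$$(F_\theta v)_t=\frac{\bar v_t}t+(1-\theta)\sum_{t_0<s<t}\Phi_{t,s+1}(\theta)\frac{\bar v_s}{s(s+1)},$$

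and (a) follows.

The sum in (c) equals $S_tf_t-\sum_{s\le t}S_s(G_s\xi_s+r_s)/s$. Its martingale part has norm $O(t^{1/2-\rho})$. The other two parts have norm $O(t^{1-\rho-\mu})$. ∎

### D.2 Proof of Lemma C.2

*Part (a).* Inserting (1) into (2) gives $a_t-a_{t-1}=R_t^{-1}(\theta_0\xi_t-c_0x_tx_t^\top a_{t-1})/t$. Equivalently,

$$a_t=(1-c_0/t)a_{t-1}+(\theta_0\xi_t+v_t)/t,\tag{D.1}$$

where

$$v_t:=(R_t^{-1}-I)(\theta_0\xi_t-c_0x_tx_t^\top a_{t-1})-c_0(x_tx_t^\top-I)a_{t-1}.$$

Now $|a_t|\le(1+C|x_t|^2/t)|a_{t-1}|+C|\xi_t|/t$ and $\sum_{s\le t}|x_s|^2/s=O(\log t)$. Hence $\|a_t\|_4=O(t^{-\mu})$ for some possibly negative $\mu$.

Whenever this bound holds with $\mu\le1/2$, Lemma C.1(c) and $R_t^{-1}-I=O(t^{-\rho})$ give $\|\sum_{s\le t}v_s\|_4=O(t^{1-\rho-\mu})$. Also,

$$a_t=\Phi_{t,t_0}(c_0)a_{t_0}+\theta_0u_t(c_0)+(F_{c_0}v)_t.$$

By Lemma C.1, $\mu$ can thus be replaced by any number below $\min(c_0,1/2,\mu+\rho)$. Finitely many repetitions reach every $\mu<\min(c_0,1/2)$.

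By Assumption C, one such $\mu$ satisfies $\mu+\rho>1/2$. Consequently, for some $\eta>0$, the partial sums of $v_t$ and of $(x_tx_t^\top-I)a_{t-1}$ have $L^4$ norm $O(t^{1/2-\eta})$. One more application of Lemma C.1 proves (a).

*Part (b).* The recursions (2) imply

$$R_t(\theta)a_t(\theta)=(1-\theta/t)R_{t-1}(\theta)a_{t-1}(\theta)+(\theta/t)x_ty_t.\tag{D.2}$$

Here $x_ty_t=\xi_t+\beta_0a_{t-1}+\beta_0(x_tx_t^\top-I)a_{t-1}$. As $\underline\theta>1/2$, Lemma C.1(a) gives

$$R(\theta)a(\theta)\simeq\theta F_\theta(\xi+\beta_0La)=\mathcal O_4(t^{-\mu}).$$

It also gives $R_t(\theta)-I=\mathcal O_4(t^{-\rho})$. Each $R_t(\theta)$ is positive definite, so the same bound holds for $R_t(\theta)^{-1}-I$. Since $\mu+\rho>1/2$, (b) follows.

*Part (c).* Rewrite (D.1) with coefficient $1-\theta/t$ on $a_{t-1}$ to obtain

$$a\simeq(\theta-c_0)F_\theta La+\theta_0u(\theta).$$

Combining this with (b) gives

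$$(1-c_0/\theta)a(\theta)\simeq(\theta-c_0)u(\theta)+\beta_0\{a-\theta_0u(\theta)\}.$$

The claim follows from $c_0+\beta_0\theta_0=\theta_0$. ∎

### D.3 Proof of Lemma C.3

Put $f=u(\theta)$ and $g=u(\vartheta)$. For symmetric matrices $P_t$,

$$\begin{aligned}f_t^\top P_tg_t-f_{t-1}^\top P_{t-1}g_{t-1}={}&f_{t-1}^\top\Big[P_t-P_{t-1}-\Big(\frac{\theta+\vartheta}t-\frac{\theta\vartheta}{t^2}\Big)P_t\Big]g_{t-1}\\&+\Big[\Big(1-\frac\theta t\Big)f_{t-1}+\Big(1-\frac\vartheta t\Big)g_{t-1}\Big]^\top\frac{P_t\xi_t}t+\frac{\xi_t^\top P_t\xi_t}{t^2}.\end{aligned}\tag{D.3}$$

First sum (D.3) with $P_t=S_t=O(t^{1-\rho})$. Every term other than $\sum f_{t-1}^\top(S_t-S_{t-1})g_{t-1}$ is $\mathcal O_2(1)$, because $\sum(1+|x_t|^2)t^{-1-\rho}\log t$ converges. Hence

$$\langle f,g\rangle=\sum f_{t-1}^\top g_{t-1}+\mathcal O_2(1).$$

This remains true if one or both gains equal $1/2$.

Next sum (D.3) with $P_t=tI$ to get

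$$(\theta+\vartheta-1)\sum f_{t-1}^\top g_{t-1}=\sum|\xi_t|^2/t+N(f)+N(g)-nf_n^\top g_n+\mathcal O_2(1).$$

The first sum on the right has mean $dT+O(1)$ and variance at most $C\sum|x_t|^4/t^2=O(1)$. For gains above $1/2$, $nf_n^\top g_n=\mathcal O_2(1)$, which proves (C.1) and (C.2). For $\vartheta=1/2$, the right-hand side is $\mathcal O_2(T)$.

The bound on $N_n$ follows from Lemma C.1(b), and it implies tightness. The conditional covariances of $N_n$ are given by (C.1). The fourth moments of its increments sum to at most $C\sum|x_t|^4/t^2=O(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the finite-dimensional limits.

Finally, put $\Phi_t:=\Phi_{t,t_0}(1/2)$, so that $\Phi_t\sim C_0t^{-1/2}$ with $C_0>0$. The martingale $u_t(\frac12)/\Phi_t$ has conditional covariance asymptotic to $C_0^{-2}(\log t)I$, and its increments have summable fourth moments. The functional martingale central limit theorem gives

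$$T^{-1/2}n^{r/2}u_{\lfloor n^r\rfloor}(\tfrac12)\Rightarrow\mathbb B(r),\qquad r\in[0,1],$$

where $u_t:=0$ for $t\le t_0$. Continuous mapping proves the last claim. ∎

### D.4 Proof of Lemma C.4

**Case $q_0>0$.** By Lemmas C.1 and C.2,

$$a(\theta)/\theta\simeq z(\theta)=\mathcal O_4(t^{-1/2}),\qquad\beta_0a\simeq(p_0-q_0)u(c_0).$$

For any $f=\mathcal O_4(t^{-1/2})$, both $n^{-1/2}\sum x_tx_t^\top f_{t-1}$ and $n^{-1/2}\sum\xi_t$ are $\mathcal O_4(1)$. Partialling out $x_t$ therefore changes each cross-product by $\mathcal O_2(1)$. Thus

$$Q_n^*=Q_n^0+(\theta-c)^2A_n-2(\theta-c)B_n,$$

with

$$A_n=\langle z,z\rangle+\mathcal O_2(1),\qquad B_n=(p_0-q_0)\langle z,u(c_0)\rangle+N(z)+\mathcal O_2(1).$$

By (A.2), $e=(p_0-q_0)u(c_0)-(\theta-c)z(\theta)$, and (C.3) follows.

Inserting (A.2) into (C.1) gives $A_n=dTA+\mathcal O_2(T^{1/2})$ and $B_n=dTB+\mathcal O_2(T^{1/2})$. The integral in (A.1) makes these bounds uniform near $\theta=c_0$. This proves (C.4).

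Since $A>0$, minimizing over $c$ gives (a), with $\ell=-B^2/A$ and $k=B/A$. The normal equation for $\delta$ gives $\hat\delta_n(\theta)=\mathcal O_P(n^{-1/2})$.

**Case $q_0\le0$.** Put

$$\varepsilon_t(\theta):=y_t-(1-c_0/\theta)x_t^\top a_{t-1}(\theta)=\varepsilon_t-x_t^\top w_{t-1}(\theta).$$

Let $X_t:=(n^{-1/2}x_t^\top,\ \nu_n^{-1}x_t^\top a_{t-1}(\theta))^\top$, and set $M_n:=\sum X_tX_t^\top$ and $m_n:=\sum X_t\varepsilon_t(\theta)$. Then

$$\bar Q_n(\theta)=\sum\varepsilon_t(\theta)^2-m_n^\top M_n^{-1}m_n,\qquad\begin{pmatrix}\sqrt n\,\hat\delta_n(\theta)\\\nu_n\{\hat\beta_n(\theta)-1+c_0/\theta\}\end{pmatrix}=M_n^{-1}m_n.$$

By Lemma C.2(c), $\sum\varepsilon_t(\theta)^2=\sum\varepsilon_t^2+W_n(\theta)+\mathcal O_2(1)$. Parts (c) and (a) therefore follow once $m_n$ and $M_n^{-1}$ are shown to be $\mathcal O_P(1)$.

For this purpose, use

$$a(\theta)=\frac{\theta}{\theta-c_0}\{\beta_0a+w(\theta)\},\qquad w(\theta)=\mathcal O_4(t^{-1/2}).$$

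The bound $\|a_t\|_4=O(b_t)$ gives $M_n=\mathcal O_2(1)$. It also gives $m_n=\mathcal O_2(1)$ when $c_0<1/2$. When $c_0=1/2$, one needs in addition $\langle a,w(\theta)\rangle=\mathcal O_2(T)$, which follows from Lemmas C.2 and C.3.

It remains to bound the smallest eigenvalue of $M_n$ away from zero in probability, uniformly on $\Theta$.

*Subcase $c_0=1/2$.* Uniformly in $\theta$,

$$M_n=\operatorname{diag}\big(I,\ (\theta\theta_0\beta_0/p)^2\,T^{-2}\langle u(\tfrac12),u(\tfrac12)\rangle\big)+o_p(1).$$

Lemma C.3 gives the required bound.

*Subcase $c_0<1/2$.* Put $\Phi_t:=\Phi_{t,t_0}(c_0)$, so that $\Phi_t\sim C_0t^{-c_0}$ with $C_0>0$. By (D.1),

$$\frac{a_t}{\Phi_t}=a_{t_0}+\sum_{s\le t}\frac{\theta_0\xi_s+v_s}{s\Phi_s}.$$

The tail $Y_t:=\theta_0\sum_{s>t}\xi_s/(s\Phi_s)$ has $L^2$ and $L^4$ norms of exact order $t^{c_0-1/2}$. By summation by parts, the tail involving $v_s$ has norm $O(t^{c_0-1/2-\eta})$. Hence $a_t/\Phi_t$ converges in $L^4$ to some $\zeta$, and $E[\zeta^\top Y_t]>0$ for all large $t$.

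Next, $\zeta\ne0$ almost surely. Indeed, each $a_t$ is affine in the errors, so $\zeta=\zeta_0+\sum_{s>t_0}\zeta_s\varepsilon_s$ with deterministic coefficients. Infinitely many of them are nonzero, because $E[\zeta^\top Y_t]>0$.

Thus $E[|\zeta|^2\mid\mathcal F_t]>0$, and the conditional Burkholder inequality gives

$$E[|\zeta|^4\mid\mathcal F_t]\le C\,\big(E[|\zeta|^2\mid\mathcal F_t]\big)^2,$$

with $C$ free of $t$. By Cauchy–Schwarz, $P(\zeta\ne0\mid\mathcal F_t)\ge1/C$. Lévy's zero-one law proves the claim.

With $\zeta_\theta:=C_0\theta\beta_0\zeta/(\theta-c_0)$, it follows that, uniformly in $\theta$,

$$M_n\overset p\to\begin{bmatrix}I&\zeta_\theta/(1-c_0)\\\zeta_\theta^\top/(1-c_0)&|\zeta_\theta|^2/(1-2c_0)\end{bmatrix}.$$

The determinant of the limit is $|\zeta_\theta|^2c_0^2/\{(1-2c_0)(1-c_0)^2\}$. Its infimum over $\Theta$ is almost surely positive. ∎

### D.5 Proof of Lemma C.5

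Put $D_t:=(\theta_+-\theta_0)x_t^\top u_{t-1}(\theta_+)$, $\varepsilon_t^+:=\varepsilon_t-D_t$ and $\hat\varepsilon_t:=\hat\varepsilon_t(\check\theta_n)$.

*Step 1: $\sum(\hat\varepsilon_t-\varepsilon_t^+)^2=o_p(T)$.* Write

$$\hat\varepsilon_t(\theta)=\varepsilon_t-x_t^\top\big[\hat\delta_n(\theta)+w_{t-1}(\theta)+\{\hat\beta_n(\theta)-1+c_0/\theta\}a_{t-1}(\theta)\big].$$

Let $\check\theta_n\overset p\to\theta_+$. By Lemma C.4, the first term in brackets contributes $O_p(1)$ to the sum of squares. The third contributes $O_p(1)$ if $c_0\le1/2$. If $c_0>1/2$, it contributes $o_p(T)$, because $k(\theta_+)=\theta_+-c_0$.

Replacing $w(\check\theta_n)$ by $w(\theta_+)$ costs $(\check\theta_n-\theta_+)^2O_p(T)$. Lemma C.2(c) then gives the claim.

If $\beta_+=0$, then $c_0>1/2$ and $k\equiv0$. The residuals at any two gains in $\Theta$ then differ by $o_p(T)$ in sum of squares, uniformly, so the claim holds again.

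*Step 2: removing the estimated quantities.* Fix $h=h_j$ and define

$$g(e):=h(e)-Eh(\varepsilon_t)-e\,Eh'(\varepsilon_t),\qquad\kappa_j:=E\varepsilon_tg(\varepsilon_t)=E\varepsilon_th(\varepsilon_t)-Eh'(\varepsilon_t).$$

Then $Eg(\varepsilon_t)=Eg'(\varepsilon_t)=0$, and $g'$ and $g''$ are bounded. The normalization $\sigma=1$ merely rescales the argument of $h$.

By Step 1 and $\sum|D_t|=O_p(\sqrt n)$, the sample means of $h(\hat\varepsilon_t)$ and $h'(\hat\varepsilon_t)$ lie within $o_p(\sqrt{T/n})$ of $Eh(\varepsilon_t)$ and $Eh'(\varepsilon_t)$. Therefore

$$\sum\{\hat g_{j,t}-g(\varepsilon_t^+)\}^2=o_p(T),\qquad\hat\kappa_j\overset p\to\kappa_j.$$

For a scalar sequence $v$, put $\mathcal A_t(v):=t^{-1}\sum_{s\le t}x_sv_s=(F_1(xv))_t$. Cauchy–Schwarz gives $|\mathcal A_t(v)|^2\le Ct^{-3/2}\sum_{s\le t}s^{1/2}v_s^2$. Summing over $t$ yields the Hardy inequality

$$\sum|\mathcal A_t(v)|^2\le C\sum v_t^2.$$

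Step 3 shows that $\sum|\mathcal A_t(g(\varepsilon^+))|^2$ and $\sum|\mathcal A_t(\varepsilon^+)|^2$ are $O_p(T)$. Since $\hat\Sigma\to I$, it follows that

$$\sum\mathcal A_t(\hat g_j)^\top\hat\Sigma^{-1}\mathcal A_t(\hat\varepsilon)=\sum\mathcal A_t(g(\varepsilon^+))^\top\mathcal A_t(\varepsilon^+)+o_p(T).\tag{D.4}$$

*Step 3: expansions.* By Taylor's theorem,

$$\sum_{s\le t}x_s\{g(\varepsilon_s^+)-g(\varepsilon_s)\}=-\sum_{s\le t}x_sD_sg'(\varepsilon_s)+O\Big(\sum_{s\le t}|x_s|D_s^2\Big).$$

The first sum on the right is a martingale, since $Eg'(\varepsilon_s)=0$. Its $L^2$ norm is at most $C(\sum_{s\le t}|x_s|^4/s)^{1/2}$. The remainder has norm at most $C\sum_{s\le t}|x_s|^3/s$. Both bounds are $O(t^{(1-\rho)/2})$.

With $u^g:=\mathcal A(g(\varepsilon))$, which is $\mathcal O_4(t^{-1/2})$, this gives

$$\mathcal A_t(g(\varepsilon^+))=u_t^g+\mathcal O_2(t^{-1/2-\rho/2}).$$

Lemma C.1(c) gives

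$$\mathcal A(\varepsilon^+)\simeq u(1)-(\theta_+-\theta_0)F_1Lu(\theta_+)=\mathcal O_4(t^{-1/2}).$$

*Step 4: the limit.* Repeat the computation (D.3) with $P_t=tI$ for the pair $u^g$, $u(\vartheta)$. The last term becomes $|x_t|^2\varepsilon_tg(\varepsilon_t)/t$. Hence, for $\vartheta>1/2$,

$$\sum u_t^{g\top}u_t(\vartheta)=\kappa_jdT/\vartheta+O_p(T^{1/2}).$$

If $\theta_+=\theta_0$, then (D.4) equals $\kappa_jdT+o_p(T)$. Otherwise $\theta_+<1$, and by (A.1), (D.4) equals

$$\kappa_jdT\Big[1-(\theta_+-\theta_0)\frac{1/\theta_+-1}{1-\theta_+}\Big]+o_p(T)=\kappa_jdT\,\frac{\theta_0}{\theta_+}+o_p(T).$$

This gives the asserted limit for every fixed $j$ with $\kappa_j\ne0$.

*Step 5: the choice of $j$.* Suppose all $\kappa_j$ vanish. Then the characteristic function $\varphi$ of $\varepsilon_t$ satisfies $\varphi'(\omega)=-\omega\varphi(\omega)$ on a dense set, and hence everywhere. The errors would be Gaussian, contrary to assumption.

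The $\kappa_j$ are bounded, so $2^{-j}|\kappa_j|$ has a positive maximum, attained on a finite set. Moreover,

$$\sup_j|\hat\kappa_j|\le C\big(1+\overline{\hat\varepsilon^2}\big)=O_p(1).$$

Hence $\hat\jmath$ lies in that finite set with probability tending to one. ∎
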